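# Calibration in Nonconvex Online Learning on the Simplex and Its Subsets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online forecasting of a probability vector over $d$ outcomes, under nonconvex losses with bounded partial derivatives. Aydore, Dicker and Foster call the forecasts calibrated if no common shift, followed by projection onto the feasible set, improves them to first order. Their analysis of gradient descent gives calibration error $O(\sqrt{dT})$, whereas standard regret for convex losses is only $O(\sqrt{T\log d})$. We determine how far their bound can be improved. On some convex subsets of the simplex, every learner has error $\Omega(\sqrt{dT})$ once $T\ge d^{1+\alpha}$, for any fixed $\alpha>0$, and error $T^{1-o(1)}$ when $T\le d$. On the whole simplex, a deterministic learner achieves $O(\sqrt T\log^2 d)$. We also show that their logarithmic bound on local regret is optimal up to a factor $\log d$.

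## 1 Introduction

A probabilistic forecast over $d$ outcomes is a point of the simplex $\Delta_d$, and modelling constraints often confine it to a convex subset $\mathcal K$. When forecasts are updated online, one wants guarantees that degrade slowly with $d$. For convex losses with bounded partial derivatives, gradient descent has regret $O(\sqrt{dT})$ [19], and entropic regularization improves this to $O(\sqrt{T\log d})$ on every such set. More generally, mirror descent adapts standard regret almost optimally to the geometry of the problem [18].

Nonconvex losses call for local benchmarks [12]. Aydore, Dicker and Foster [3] proposed one based on calibration: shift every forecast by the same vector, project back onto $\mathcal K$, and measure the first-order improvement. They bounded it for gradient descent and derived a logarithmic local regret. They left boundary behavior and optimal algorithms to future work.

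The same benchmark has since been studied as projection-based regret [4] and no-move regret [2], and it is a special case of proximal regret [5]. Cai et al. [4] show that the order $\sqrt T$ is necessary. The upper bounds in these works all involve the Euclidean norm of the gradients. Mirror descent controls different deviations, defined by its own geometry [5, 17], and the impossibility results in [1, 17] concern particular algorithms. For bounded partial derivatives, the best bounds we know of are therefore $\Omega(\sqrt{T\log d})$ and $O(\sqrt{dT})$.

We show that both ends of this range occur, up to logarithmic factors. On suitable subsets of the simplex, no algorithm improves on gradient descent, even with randomization, full information and convex losses. So calibration, unlike standard regret, cannot in general adapt to the geometry of the gradients. On the full simplex, however, the dependence on $d$ can be reduced to $\log^2 d$.

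The lower bound traverses a random tree, an idea used for swap regret in [8, 14]. Here all the information in the tree must be carried by one Euclidean shift. We arrange this with a smooth potential and a lifting that turns proximal maps [13] into shifts. The upper bound uses fixed points [11], relaxations [16], offset complexities [9], Maurey's sampling method [15], and surrogate gradients for constraints [7]. Its main additional ingredient is a slowly growing cap on each coordinate.

## 2 Setting

Let $d\ge2$ and let $\mathcal K\subseteq\Delta_d$ be compact and convex. In round $t$ the learner chooses $x_t\in\mathcal K$, possibly at random, and then sees a differentiable loss $f_t$. Losses must satisfy $\|\nabla f_t\|_\infty\le1$ on $\mathcal K$. Unmarked norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Regret Analysis

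The standard regret is
$$R(T)=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
Negative entropy is strongly convex in the $\ell_1$ norm and has range at most $\log d$ on $\mathcal K$. For convex losses, using it as a regularizer gives $R(T)=O(\sqrt{T\log d})$, whatever $\mathcal K$ is. See [6] for background.

### 2.2 Calibration and Local Regret

Following [3], whose terminology comes from [10], put $D_u(x)=\operatorname{proj}_{\mathcal K}(x+u)-x$.

**Definition 2.1.** The calibration error and the local regret are
$$\operatorname{Cal}(T)=\sup_{u\in\mathbb R^d}\;-\sum_{t=1}^T\langle D_u(x_t),\nabla f_t(x_t)\rangle,
\qquad PR^+(T)=\sum_{t=1}^T\Big(\frac{\operatorname{Cal}(t)}{t}\Big)^2 .$$
We write $\mathcal V(\mathcal K,T)$ for the infimum over learners of the supremum of $\mathbb E\operatorname{Cal}(T)$ over loss sequences fixed in advance.

We call $-\langle D_u(x_t),\nabla f_t(x_t)\rangle$ the *gain* of $u$ in round $t$. The quantity $PR^+$ is the local regret of [3] with window $w=t$, evaluated at the shift that gains most up to each time. Counting deviations of both signs would only increase it.

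Suppose $\mathcal K$ has diameter at most $M$ and $\|\nabla f_t\|\le G$. Theorem 3.1 of [3] shows that projected gradient descent with steps $\eta/\sqrt t$ has $\operatorname{Cal}(t)\le(3M^2/(2\eta)+2\eta G^2)\sqrt t$. Theorem 1 of [5] improves the constants. With $M=\sqrt2$, $G=\sqrt d$ and $\eta=1/\sqrt d$, this gives
$$\operatorname{Cal}(T)\le5\sqrt{dT},\qquad PR^+(T)\le25\,d\,(1+\log T).\tag{1}$$
Trivially, $\operatorname{Cal}(T)\le 2T$ as well.

## 3 Bound Analysis

We compare (1) with the best possible bounds in three scenarios: (i) the worst feasible set, (ii) the full simplex, and (iii) the local regret with $w=t$. They rest on the following two theorems, proved in Section 5.

**Theorem 3.1.** There is an absolute constant $C_0\ge1$ with the following property. Let $k,L\ge1$ be integers, $d\ge3(C_0L)^k$ and $T\ge L^k$. There are a compact convex $\mathcal K\subseteq\Delta_d$ and a random sequence of smooth losses, drawn before play, on which every learner has
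$$\mathbb E\operatorname{Cal}(T)\ \ge\ \frac{c}{k2^k}\min\Big\{\sqrt{L^kT},\ \frac{T}{\sqrt L+(k-1)L}\Big\}.$$
Shifts of norm at most $(dT)^C$ suffice. For $k=1$ the losses are convex.

**Theorem 3.2.** On $\mathcal K=\Delta_d$, there is a deterministic learner, observing only the gradients $\nabla f_t(x_t)$, with $\operatorname{Cal}(t)\le C\sqrt t\,\log^2d$ for every loss sequence and every $t$.

### 3.1 Scenario 1: the worst $\mathcal K\subseteq\Delta_d$

**Corollary 3.3.** Let $N=\min\{d,T\}$. For all $d\ge2$ and $T\ge1$,
$$c\,e^{-C\sqrt{\log N}}\sqrt{NT}\ \le\ \sup_{\mathcal K}\mathcal V(\mathcal K,T)\ \le\ 5\sqrt{NT}.$$
For each $\alpha>0$, the lower bound improves to $c_\alpha\sqrt{dT}$ when $T\ge d^{1+\alpha}$. When $T\ge d^2$, the bound $c\sqrt{dT}$ holds with convex losses.

*Proof.* The upper bound follows from (1) and $\operatorname{Cal}(T)\le 2T$.

If $N$ is bounded by a constant, which may depend on $\alpha$, take $\mathcal K$ to be an edge of $\Delta_d$. Long shifts send every point to either endpoint, so linear losses with random signs give $c\sqrt T$.

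Otherwise apply Theorem 3.1 with $L=\lfloor (N/3)^{1/k}/C_0\rfloor$. For the choices of $k$ below we have $L\ge1$, and so $L^k\ge N/(3(2C_0)^k)$.

- For the first claim take $k=\lceil\sqrt{\log N}\rceil$. Then $L\le e^{\sqrt{\log N}}$, and $T\ge\sqrt{NT}$.
- For the second take $k=\lceil2/\alpha\rceil$. Then $L\le d^{\alpha/2}$, so $T/L\ge\sqrt{dT}$.
- For the third take $k=1$. Then $T/\sqrt L\ge\sqrt{dT}$. ∎

Taking $d=T$ rules out every bound of the form $T^{1-\epsilon}d^{o(1)}$ with fixed $\epsilon>0$. For deterministic learners the lower bounds hold with linear losses, since each $f_t$ can be replaced by its linearization at $x_t$.

### 3.2 Scenario 2: $\mathcal K=\Delta_d$

On the simplex, the shift $u=2e_j$ sends every point to the vertex $e_j$. Hence $\operatorname{Cal}(T)\ge R(T)$ for linear losses.

The usual lower bound for expert advice now applies. Label vertices so that every sign vector of length $\lfloor\log_2d\rfloor$ occurs, and divide the rounds into that many nearly equal blocks. In each round of block $i$, charge each vertex its $i$th sign times a common random sign. Together with Theorem 3.2, this gives, for $T\ge\log_2 d$,
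$$c\sqrt{T\log d}\ \le\ \mathcal V(\Delta_d,T)\ \le\ C\sqrt T\log^2d .$$

The upper bound does not come from a shortage of deviations. For a nonempty $S\subseteq\{1,\dots,d\}$, the shift equal to $0$ on $S$ and $-2$ elsewhere spreads all the mass outside $S$ uniformly over $S$. These exponentially many maps form one of the two families of semicoarse deviations in [1].

### 3.3 Scenario 3: the local regret with $w=t$

**Corollary 3.4.** On $\Delta_d$, some learner has $PR^+(T)\le C(1+\log T)\log^4d$. For all sufficiently large $d$ and all $T\ge3d^3$, there are a compact convex $\mathcal K\subseteq\Delta_d$ and random smooth convex losses on which every learner has
$$\mathbb E\,PR^+(T)\ge c\,\frac{d\log T}{\log d}.$$

The first statement follows by summing Theorem 3.2. The second is proved at the end of Section 5.1. It shows that the logarithmic bound in (1) has the right dependence on $T$, and the right dependence on $d$ up to a factor $\log d$.

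## 4 Conclusion

Over convex sets of probability vectors, the calibration bound of [3] is optimal up to a constant when $T\ge d^{1+\alpha}$. Combined with the trivial bound, it is optimal up to a subpolynomial factor at every horizon. On the full simplex its factor $\sqrt d$ can be replaced by $\log^2d$.

Our simplex learner is not computationally efficient, and a factor $\log^{3/2}d$ separates it from the lower bound. We also leave open whether the $\sqrt{dT}$ lower bound holds for randomized learners facing linear losses fixed in advance.

## 5 Appendix

### 5.1 The lower bounds

We first show that shifts on a thin lifted set can imitate any finite family of proximal maps.

**Lemma 5.1.** Let $X\subset\mathbb R^m$ be compact and convex with diameter at most $1$. Let $h_i:\mathbb R^m\to\mathbb R$ be finitely many convex functions with $|h_i|\le2$ on $X$, and put
$$\phi_i(\xi)=\arg\min_{\xi'\in X}\ h_i(\xi')+\tfrac12\|\xi'-\xi\|^2 .$$
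Let $p_i\in\mathbb R^r$ be unit vectors with $\langle p_i,p_j\rangle\le1-\beta$ for $i\ne j$, where $0<\beta\le1$. Let $0<\kappa\le1/4$.

Then there are a compact convex $K\subseteq X\times[-2\kappa,2\kappa]^{1+r}$ and shifts $u_i$ with $\|u_i\|\le6/(\beta\kappa^2)$ such that the following holds. If $z\in K$ has first component $\xi$, the first component of $\operatorname{proj}_K(z+u_i)$ is within $4\kappa$ of $\phi_i(\xi)$.

*Proof.* Define
$$K_i=\{(\xi,\kappa b,\kappa p_i):\xi\in X,\ h_i(\xi)\le b\le2\},\qquad K=\operatorname{conv}\bigcup_iK_i .$$
The diameter of $K$ is at most $2$. Let $u_i=(0,-1/\kappa,Rp_i)$ with $R=5/(\beta\kappa^2)$. The projection of $z+u_i$ minimizes
$$\Big[\tfrac12\|z'-z\|^2+z'_2/\kappa\Big]-R\langle p_i,z'_3\rangle$$
over $z'=(z_1',z_2',z_3')\in K$. The bracket is $(2/\kappa)$-Lipschitz on $K$.

Write $z'=(1-\delta)z^{\rm in}+\delta z^{\rm out}$, with $z^{\rm in}\in K_i$ and $z^{\rm out}$ in the convex hull of the other $K_j$. Replacing $z'$ by $z^{\rm in}$ raises the bracket by at most $4\delta/\kappa$. It lowers the last term by at least $R\kappa\beta\delta=5\delta/\kappa$. So the minimizer lies in $K_i$.

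For $z=(\xi,\kappa b,z_3)$ and $z'=(\xi',\kappa b',\kappa p_i)$, the objective equals, up to a constant,
$$\tfrac12\|\xi'-\xi\|^2+b'+\tfrac12\kappa^2(b'-b)^2 .$$
The last term lies in $[0,8\kappa^2]$, and $b'\ge h_i(\xi')$ with equality allowed. Hence the minimizing $\xi'$ solves the problem defining $\phi_i(\xi)$ to within $8\kappa^2$. Strong convexity gives $\|\xi'-\phi_i(\xi)\|\le4\kappa$. ∎

**The random tree.** The losses will steer the learner through nested cells. Leaving the current cell is costly, and staying in it exposes the learner to a new hidden sign.

Fix a smooth nonincreasing $\psi:\mathbb R\to[0,1]$ with $\psi=1$ on $(-\infty,1]$ and $\psi=0$ on $[2,\infty)$. Let $a\ge3$ be an absolute integer constant, chosen in Lemma 5.2, and let $C_0=256a^2$. Put
$$\rho=\frac1{16\sqrt L},\qquad B=\frac{a^2}{\rho^2}=C_0L,\qquad \mu=\frac1{4k+2},\qquad s_\ell=\frac{\mu}{\sqrt{2B^{\ell-1}}}.$$
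We work with points $y=(y_1,\dots,y_k,y_{k+1})\in(\mathbb R^4)^k\times\mathbb R$. Distances and proximal maps are taken in the scaled coordinates $\xi_\ell=s_\ell y_\ell$. Let $X$ be the set of $\xi$ with $y\in[-1,1]^{4k+1}$. It contains $0$ and has diameter at most $4\mu<1$.

Consider words $v$ over $\{1,\dots,L\}$ of length at most $k$, and write $v|\ell$ for the prefix of length $\ell$.

- For each $v$ with $|v|<k$, run an independent random walk in $\mathbb R^4$. It starts at $0$, has steps uniform in $\{\pm\rho\}^4$, and is frozen once its norm exceeds $1/4$. Let $m_{vi}$ be its position at time $i$, and let $\theta_v=m_{vL}$.
- For each $v$ with $|v|=k$, let $\theta_v=\sigma_v/2$, where the $\sigma_v$ are independent uniform signs.

Each walk is a martingale bounded in norm by $1/4+2\rho\le 3/8$. Call a word *fresh* if each of its nonempty prefixes $v'i$ satisfies $m_{v'i}\ne m_{v'j}$ for all $1\le j<i$.

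By Doob's inequality, a walk is frozen by time $L$ with probability at most $16\cdot4L\rho^2=1/4$. Without freezing, the position at a given time repeats an earlier one with probability at most
$$\sum_{j\ge1}\Big(\tbinom{2j}{j}4^{-j}\Big)^4\le\sum_{j\ge1}(\pi j)^{-2}=\tfrac16 .$$
By independence of the walks, each word of length $k$ is fresh with probability at least $2^{-k}$.

For $1\le\ell\le k+1$ define
$$\chi_v(y)=\prod_{j\le|v|}\psi\Big(\frac{2\|y_j-m_{v|j}\|}{\rho}\Big),\qquad 
\Theta_\ell(y)=\sum_{v\text{ fresh},\ |v|=\ell-1}\chi_v(y)\,\theta_v .$$
Distinct positions of one walk differ by $\rho$ times an integer vector whose entries are all even or all odd. They are therefore at least $2\rho$ apart. It follows that the open sets $\{y:\|y_j-m_{v|j}\|<\rho\text{ for all }j\le|v|\}$ are disjoint for distinct fresh words of equal length. Outside its set, $\chi_v$ vanishes with all its derivatives. Consequently
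$$\|\Theta_\ell\|\le\tfrac12,\qquad\|\partial_{y_i}\Theta_\ell\|\le C/\rho,\qquad\|\partial_{y_i}\partial_{y_j}\Theta_\ell\|\le C/\rho^2,\tag{2}$$
and $\Theta_\ell$ depends only on $y_1,\dots,y_{\ell-1}$.

**Lemma 5.2.** If $a$ is a sufficiently large absolute constant, every realization of the tree has a convex function $h$ with $|h|\le2$ on $X$, whose proximal map on $X$ changes $y_\ell$ by
$$\tfrac12\big(\Theta_\ell(y)-y_\ell\big)+\operatorname{err}_\ell(y),\qquad\|\operatorname{err}_\ell\|\le\rho/32,\quad\operatorname{err}_{k+1}=0.\tag{3}$$

*Proof.* In this proof $C$ does not depend on $a$. Let $q(z)=\psi(\|z\|/a)z$. Then $\|q\|\le2a$, and its first and second derivatives are bounded by $C$ and $C/a$. Define
$$\Psi(\xi)=\tfrac14\|\xi\|^2+\tfrac12\sum_{\ell=1}^{k+1}s_\ell^2\,\langle\Theta_\ell(y),q(y_\ell)\rangle .$$

For $i<\ell$ we have $s_\ell/(\rho s_i)\le a^{-(\ell-i)}$. Put $b_0=1$ and $b_n=a^{1-n}$ for $n\ge1$. By (2), the $(i,j)$ block of the $\xi$-Hessian of the $\ell$th summand has norm at most $Ca^{-1}b_{\ell-i}b_{\ell-j}$ for $i,j\le\ell$. The other blocks vanish.

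Since $\sum_nb_n\le3$, summing over $\ell$ and $j$ bounds each block row sum by $C/a$. This also bounds the operator norm. For large $a$ we obtain $\frac14I\preceq\nabla^2\Psi\preceq\frac34I$ everywhere.

Near $X$ we have $q(y_\ell)=y_\ell$. So, in $y$ coordinates, the point $\nabla\Psi(\xi)$ has $\ell$th block $\frac12(y_\ell+\Theta_\ell)+\operatorname{err}_\ell$, where
$$\operatorname{err}_\ell=\tfrac12\sum_{j>\ell}B^{-(j-\ell)}(\partial_{y_\ell}\Theta_j)^{\top}y_j,\qquad\|\operatorname{err}_\ell\|\le\frac{C}{B\rho}=\frac{C\rho}{a^2}\le\frac\rho{32}.$$
In particular, $\nabla\Psi$ maps $X$ into $X$.

Following Moreau [13], let $h=\Psi^*-\frac12\|\cdot\|^2$, where $\Psi^*$ is the convex conjugate. The Hessian bounds make $h$ finite and convex. Minimizing $h(\xi')+\frac12\|\xi'-\xi\|^2$ is the same as minimizing $\Psi^*(\xi')-\langle\xi,\xi'\rangle$. The minimizer is $\nabla\Psi(\xi)\in X$, which proves (3).

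Finally, $\Psi(0)=0$ and strong convexity give $0\le\Psi^*(\xi)\le2\|\xi-\nabla\Psi(0)\|^2\le2$ on $X$. Hence $|h|\le2$ there. ∎

**Proof of Theorem 3.1.**

*The feasible set.* A realization of the tree is described by at most $r=5kL^k$ bits. Assign distinct vectors of $\{\pm r^{-1/2}\}^r$ to the realizations. Apply Lemma 5.1, with $\beta=2/r$, to the functions from Lemma 5.2. The resulting set $K$ is deterministic.

We embed $K$ in the simplex. Represent each scalar entry $z$ of $y_\ell$ by $2B^{\ell-1}$ coordinates, half equal to $\mu(1+z)/(2B^{\ell-1})$ and half equal to $\mu(1-z)/(2B^{\ell-1})$. Represent each of the $r+1$ added coordinates $z$ by the pair $\mu/(2r+2)\pm z/\sqrt2$. These are nonnegative if $\kappa\le\mu/(4r+4)$.

The total mass is $(4k+2)\mu=1$. At most $3B^k\le d$ coordinates are used, and the others are set to zero. By the choice of $s_\ell$ this affine map is an isometry, so it preserves shifts and projections. Let $\mathcal K$ be the image of $K$.

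Each entry of $y$ is a linear function of $x\in\mathcal K$, with coefficients $\pm1/\mu$ on its own block of coordinates. So if $f(y)$ has partial derivatives bounded by $1$, then $\mu f$ is an admissible loss.

*The losses.* For a word $v$ of length $k$, write $r_\ell=\|y_\ell-m_{v|\ell}\|$, which is less than $3$ on $X$. Define
$$\zeta(r)=\int_0^r\big(1-\psi(8s/\rho)\big)\,ds,\qquad
F_v(y)=\sum_{\ell=1}^k\big(\zeta(r_\ell)-3\big)\prod_{j<\ell}\psi(4r_j/\rho).$$
The function $F_v$ is smooth, and it is convex when $k=1$. Let $A_\ell=\partial F_v/\partial r_\ell$. Since $\zeta(r_j)<3$ and $\psi'\le0$, every term of $A_\ell$ is nonnegative. We read off three properties:

1. $0\le A_\ell\le\Lambda$, where $\Lambda=1+C(k-1)/\rho$.
2. If $A_\ell>0$, then $r_\ell>\rho/8$ and $r_j<\rho/2$ for all $j<\ell$.
3. If $\ell$ is the first index with $r_\ell>\rho/4$, then $A_\ell\ge1$.

Give each word of length $k$ a phase of $n=\lfloor T/L^k\rfloor$ rounds, in lexicographic order. Put
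$$\gamma=\min\Big\{\frac{\rho}{8\Lambda},\ \frac1{12\sqrt n}\Big\}.$$
In phase $v$ draw signs $\varepsilon_t$, independent given the tree, with mean $\gamma\sigma_v$. If $v$ is fresh, use
$$f_t=\mu\Big(\frac{8\gamma}{\rho}F_v(y)-\varepsilon_t\,y_{k+1}\Big).\tag{4}$$
In all other rounds use $f_t=0$. These losses are admissible by property 1.

Fix a round in phase $v$, and let $y$ be the learner's point. We bound the gain of the displacement (3) against each term of (4), omitting the factor $\mu$. Let $I$ be the event that $r_\ell\le\rho/4$ for all $\ell\le k$.

*The first term.* Condition on the learner's randomness, on all signs $\sigma$ and $\varepsilon$, and on the positions $m_{v'}$ for all prefixes $v'$ of phases up to and including $v$. This determines $y$ and whether $v$ is fresh. Suppose it is. By the martingale property, the conditional mean of $\theta_{v|(\ell-1)}$ is $m_{v|\ell}$.

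If $A_\ell>0$, property 2 gives $\Theta_\ell(y)=\theta_{v|(\ell-1)}$. The conditional expected gain is therefore
$$\frac{8\gamma}\rho\sum_{\ell:A_\ell>0}A_\ell\Big\langle\frac{m_{v|\ell}-y_\ell}{r_\ell},\ \frac{m_{v|\ell}-y_\ell}2+\mathbb E\operatorname{err}_\ell\Big\rangle
\ \ge\ \frac{8\gamma}\rho\sum_\ell A_\ell\Big(\frac{r_\ell}2-\frac\rho{32}\Big)\ \ge\ \frac\gamma4\,\mathbf 1_{I^c}.$$
The last step uses properties 2 and 3.

*The second term.* Now condition on everything except $\sigma_v$ and the signs $\varepsilon$ of phase $v$, and again suppose $v$ is fresh. Write
$$\Theta_{k+1}(y)-y_{k+1}=\chi_v(y)\sigma_v/2+Z .$$
Then $|Z|\le3/2$, and both $y$ and $Z$ are functions of the earlier signs $\varepsilon$ of this phase. The expected gain is
$$\tfrac\gamma4\,\mathbb E\chi_v(y)+\tfrac\gamma2\,\mathbb E[\sigma_vZ].$$

The laws of one sign under $\sigma_v=1$ and $\sigma_v=-1$ have Kullback–Leibler divergence at most $4\gamma^2$. By Pinsker's inequality, the two laws of the earlier signs are within $\gamma\sqrt{2n}\le1/6$ in total variation. So $|\mathbb E[\sigma_vZ]|\le1/4$. Since $\chi_v=1$ on $I$, the expected gain is at least $\frac\gamma4\Pr(I)-\frac\gamma8$.

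*Summing.* Remove both conditionings and restore the factor $\mu$. In each round of phase $v$, the displacement (3) has expected gain at least
$$\tfrac{\mu\gamma}8\Pr(v\text{ is fresh})\ge\mu\gamma2^{-k}/8 .$$
Use the shift that Lemma 5.1 assigns to the realized tree. Its gain differs from that of (3) by at most $4\kappa\sqrt d$ per round. Take $\kappa$ as large as possible subject to $4\kappa\sqrt d\le\mu\gamma2^{-k}/16$ and $\kappa\le\mu/(4r+4)$. Then $1/\kappa$, and hence the norm of the shift, is at most $(dT)^C$.

Since $nL^k\ge T/2$, we obtain $\mathbb E\operatorname{Cal}(T)\ge\mu2^{-k}\gamma T/32$. The theorem follows from $n\le T/L^k$ and $\Lambda/\rho\le C(\sqrt L+(k-1)L)$. ∎

*Remark.* The vectors $p_i$ can instead be distinct points of a circle, so that $r=2$. This requires much longer shifts, but $\mathcal K$ then has dimension at most $4k+4$. In particular, for $T\ge d^2$ the bound $\Omega(\sqrt{dT})$ already holds on a set of dimension at most eight.

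**Proof of Corollary 3.4.** It remains to prove the lower bound. Take $k=1$, $L=\lfloor d/(3C_0)\rfloor$ and $T_i=d^{3i}$. For each $i\ge1$ with $3T_i\le T$, run an independent copy of the construction, with horizon $T_i$, in rounds $(T_i,2T_i]$. Use zero losses elsewhere. The family of maps (3) does not depend on the horizon, so one set $\mathcal K$, with the smallest of the required values of $\kappa$, serves all copies.

The shift $u_i$ of copy $i$ has expected gain at least $c\sqrt{dT_i}$ during that copy. It is independent of each earlier copy $j$, whose parameter satisfies $\gamma_j\le\sqrt{L/T_j}$.

In a round of copy $j$, the first term of (4) has $y$-gradient of norm at most $8\gamma_j/\rho$. The sign $\varepsilon_t$ has mean $\pm\gamma_j$ given the past, the learner's randomness and all the trees. Displacements in $y$ are bounded by a constant. So the expected gain of $u_i$ over all earlier copies is at least
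$$-C\sum_{j<i}T_j\gamma_j/\rho\ \ge\ -Cd\sum_{j<i}\sqrt{T_j}\ \ge\ -C\sqrt{T_i/d}.$$

For large $d$, it follows that $\mathbb E\operatorname{Cal}(t)\ge c\sqrt{dT_i}$ for all $t\in(2T_i,3T_i]$. By Jensen's inequality these rounds contribute at least $cd$ to $\mathbb E\,PR^+(T)$. There are at least $c\log T/\log d$ copies. ∎

### 5.2 The upper bound

From now on $\mathcal K=\Delta_d$. For a vector $D$, write $D^+$ and $D^-$ for its positive and negative parts.

**Lemma 5.3.** For $x\in\Delta_d$ we have $D_u(x)_j=\max\{u_j-\tau,-x_j\}$, where $\tau$ makes the coordinates sum to zero. Coordinatewise,
$$D_u(x)^-\le x,\qquad D_u(x)^+\le p(u):=\operatorname{proj}_{\Delta_d}(u).$$
Every map $D_u$ equals $D_{u'}$ for some $u'\in[-2,0]^d$.

*Proof.* The projection of $x+u$ has coordinates $(x_j+u_j-\tau)^+$, with $\tau$ chosen so that they sum to one. This gives the formula and the first inequality. Since $x\ge0$, the threshold $\tau$ is at least the threshold for projecting $u$ itself. This gives the second inequality.

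For the last claim, subtract a constant so that $\max_ju_j=0$. Then $\tau\ge-1$ for every $x$, so each coordinate with $u_j\le-2$ projects to zero. Raising such a $u_j$ to $-2$ changes nothing. ∎

Let $\mathcal P$ be the set of pairs $\theta=(u,\nu)$ with $u\in[-2,0]^d$, $\nu\in\{1,\dots,3d\}^d$ and $\sum_j1/\nu_j\le1$. Define the variance proxy
$$V_\theta(x)=\sum_j\nu_jD_u(x)_j^2 .$$

**Lemma 5.4.** Let $\varepsilon_t$ be independent uniform signs. Let $x_t\in\Delta_d$ and $z_t\in[-1,1]^d$ be functions of $\varepsilon_1,\dots,\varepsilon_{t-1}$. For every $\lambda>0$,
$$\mathbb E\sup_{\theta\in\mathcal P}\sum_{t=1}^T\Big(\varepsilon_t\langle z_t,D_u(x_t)\rangle-\lambda V_\theta(x_t)\Big)\le C\Big(\frac{\log^3d}\lambda+\lambda T\Big).$$

*Proof.* *Rounding.* Let $u^i$ be $u$ rounded down to multiples of $2^{-i}d^{-2}$. Projection is nonexpansive, so $\|D_{u^i}(x)-D_{u^{i-1}}(x)\|_1\le2^{-i}/d$. The vector $u^i$ determines $u^{i-1}$ and takes at most $(2^{i+2}d^2)^d$ values. By the maximal inequality for martingales with bounded increments, replacing $u$ by $u^0$ in the first term costs at most
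$$\sum_{i\ge1}\frac{2^{-i}}d\sqrt{2Td\log(2^{i+2}d^2)}\le C\sqrt T\le C(\lambda^{-1}+\lambda T).$$
Also $V_{(u^0,\nu)}\le2V_{(u,\nu)}+6d\|u-u^0\|^2\le 2V_{(u,\nu)}+2$. After halving $\lambda$, we may therefore assume that all entries of $u$ are multiples of $d^{-2}$.

*Sampling.* Fix $\theta$. Draw independent indices $J_1,J_2,\dots$, each equal to $j$ with probability $1/\nu_j$ and blank with the remaining probability. For a sample size $n$, put $\omega_j=\nu_j\,\#\{i\le n:J_i=j\}/n$ and define
$$\widehat D_n(x)_j=\omega_j\max\{u_j-\hat\tau,-x_j\},$$
where $\hat\tau$ makes the coordinates sum to zero. Such a $\hat\tau$ exists by continuity, and by monotonicity the vector does not depend on its choice. The map $\widehat D_n$ is determined by the $n$ records $(J_i,u_{J_i},\nu_{J_i})$. Each record has at most $1+3d^2(2d^2+1)\le d^7$ possible values.

Fix $x$ and $z\in[-1,1]^d$. Write $D=D_u(x)$, and let $\omega D$ be the coordinatewise product. Then $\langle z,\omega D-D\rangle$ is a centered average of $n$ independent variables, and its second moment is at most $V_\theta(x)/n$.

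Changing the threshold moves all coordinates in the same direction. Hence
$$\|\widehat D_n(x)-\omega D\|_1=|\langle\mathbf 1,\widehat D_n(x)-\omega D\rangle|=|\langle\mathbf 1,\omega D-D\rangle|,$$
which also has second moment at most $V_\theta(x)/n$. Therefore
$$\mathbb E_J\langle z,\widehat D_n(x)-D\rangle^2\le4V_\theta(x)/n.\tag{5}$$

*Chaining.* Let $m=\lceil\log_2d\rceil$. Put $H_0=0$, $H_i=\widehat D_{2^i}$ for $0<i<m$, and $H_m=D_u$. Let $E_i=H_i-H_{i-1}$. Cauchy–Schwarz gives $\langle z,D\rangle^2\le V_\theta(x)$. Together with (5), this yields
$$\mathbb E_J\langle z,E_i(x)\rangle^2\le24\cdot2^{-i}V_\theta(x),\qquad 1\le i\le m.$$
As $\theta$ and the sample vary, $E_i$ ranges over a fixed family $\mathcal E_i$ of at most $d^{14\cdot2^i}$ maps. For $i=m$, this count includes the at most $d^{7d}$ choices of $u$.

Put $\eta_i=\lambda2^i/(12m)$. Since $D_u=\sum_iE_i$, the sum in the lemma is at most
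$$\sum_{i=1}^m\mathbb E_J\sum_t\Big(\varepsilon_t\langle z_t,E_i(x_t)\rangle-\frac{\eta_i}2\langle z_t,E_i(x_t)\rangle^2\Big).$$
Bound each $\mathbb E_J$ by the maximum over $\mathcal E_i$, which no longer depends on $\theta$. For a fixed map in $\mathcal E_i$, the inner sum $S$ satisfies $\mathbb Ee^{\eta_iS}\le1$, because $\cosh s\le e^{s^2/2}$. So the expected maximum is at most $\log|\mathcal E_i|/\eta_i\le168\,m\log d/\lambda$. Summing over $i$ proves the lemma. ∎

**Proof of Theorem 3.2.** First fix the horizon $T$ and let $\lambda=\log(2d)/\sqrt T$, so that $\lambda T\ge1$. If $\lambda>1$, the trivial bound $2T$ suffices. Assume $\lambda\le1$.

*The potential.* For bounded functions $R$ on $\mathcal P$, define $U_T(R)=\sup_\theta R(\theta)$ and
$$U_{t-1}(R)=\sup_{x\in\Delta_d,\ \|z\|_\infty\le8}\mathbb E_\varepsilon\,U_t\Big(R+\varepsilon\langle z,D(x)\rangle-\tfrac\lambda6V(x)\Big).$$
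Here $\varepsilon$ is a uniform sign, and $D(x)$ and $V(x)$ are regarded as functions of $\theta$. By induction, each $U_t$ is convex and $1$-Lipschitz in the supremum norm. Unrolling the recursion and applying Lemma 5.4 with $\lambda/48$ gives
$$U_0(0)\le C(\lambda^{-1}\log^3d+\lambda T).\tag{6}$$

*The learner.* Start with $R_0=0$. In round $t$ define
$$W_{t,j}=\frac1d+\frac1T\sum_{s<t}x_{s,j},\qquad Q_t=\{x\in\Delta_d:\lambda x_j\le W_{t,j}\text{ for all }j\},$$
$$\Gamma_x(z)=U_t\Big(R_{t-1}+\langle z,D(x)\rangle-\tfrac\lambda6V(x)\Big).$$
The set $Q_t$ contains the uniform vector. The function $\Gamma_x(z)$ is jointly continuous. In $z$, it is convex, $2$-Lipschitz for $\|\cdot\|_\infty$, and unchanged by adding multiples of $\mathbf 1$.

It follows that $x\mapsto\partial\Gamma_x(0)$ has a closed graph and nonempty convex values in $\{F:\|F\|_1\le2,\ \sum_jF_j=0\}$. Apply Kakutani's theorem to $(x,F)\mapsto\arg\max_{Q_t}\langle F,\cdot\rangle\times\partial\Gamma_x(0)$. It gives a pair with
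$$x_t\in\arg\max_{x\in Q_t}\langle F_t,x\rangle,\qquad F_t\in\partial\Gamma_{x_t}(0).$$
The learner plays $x_t$. Let $h_{t,j}=\lambda x_{t,j}/W_{t,j}\in[0,1]$ be the fraction of the $j$th cap in use.

At least one of the following conditions holds, since otherwise moving mass from a negative to a positive coordinate of $F_t$ would increase $\langle F_t,x_t\rangle$ within $Q_t$. Define $b_t\in\mathbb R^d$ by the first one that holds.

- (A) Every $j$ with $F_{t,j}>0$ has $h_{t,j}=1$. Put $b_{t,j}=2$ on these coordinates and $0$ elsewhere.
- (B) Every $j$ with $F_{t,j}<0$ has $x_{t,j}=0$. Put $b_{t,j}=-2$ on these coordinates and $0$ elsewhere.

After observing $g_t=\nabla f_t(x_t)$, set
$$z_t=-g_t-h_t-b_t,\qquad R_t=R_{t-1}+\langle z_t,D(x_t)\rangle-\tfrac\lambda6V(x_t).$$

*The potential does not increase.* The coordinates of $F_t$ sum to zero. In both cases this gives $\langle b_t,F_t\rangle=\|F_t\|_1$ and $\langle h_t,F_t\rangle\ge0$. Since $\|g_t\|_\infty\le1$, we get $\langle z_t,F_t\rangle\le0$.

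Write $\Gamma=\Gamma_{x_t}$. The subgradient inequality now gives $\Gamma(-z_t)\ge\Gamma(0)$. By convexity and $\|2z_t\|_\infty\le8$,
$$U_t(R_t)=\Gamma(z_t)\le\Gamma(z_t)+\Gamma(-z_t)-\Gamma(0)\le\tfrac12\big(\Gamma(2z_t)+\Gamma(-2z_t)\big)\le U_{t-1}(R_{t-1}).$$
Hence $R_T(\theta)\le U_0(0)$ for every $\theta\in\mathcal P$.

*Cancelling the variance.* Fix $u\in[-2,0]^d$, and write $D_t=D_u(x_t)$ and $p=p(u)$. Choose
$$\nu_j=\Big\lceil\frac3{W_{T+1,j}+p_j}\Big\rceil .$$
The denominators are at least $1/d$ and sum to $3$. So $\theta=(u,\nu)\in\mathcal P$ and $\nu_j\le6/(W_{T+1,j}+p_j)$. By Lemma 5.3,
$$\tfrac\lambda6V_\theta(x_t)\le\lambda\sum_jD^+_{t,j}+\sum_j\frac{\lambda x_{t,j}}{W_{t,j}}D^-_{t,j}\le\lambda+\langle h_t,D_t^-\rangle .$$

We also have $\langle b_t,D_t\rangle\le2\langle h_t,D_t^+\rangle$. In case (A) this holds because $0\le b_t\le2h_t$. In case (B) the left side is nonpositive, because $D_{t,j}\ge0$ whenever $x_{t,j}=0$.

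Combining these bounds, the terms $\langle h_t,D_t^-\rangle$ cancel:
$$\begin{aligned}
-\sum_t\langle g_t,D_t\rangle&=R_T(\theta)+\sum_t\Big(\tfrac\lambda6V_\theta(x_t)+\langle h_t+b_t,D_t\rangle\Big)\\
&\le U_0(0)+\lambda T+3\sum_t\langle h_t,D_t^+\rangle\\
&\le U_0(0)+\lambda T+3\max_j\sum_th_{t,j}.
\end{aligned}$$
The last step uses $D_t^+\le p$, where $p$ is a probability vector that does not depend on $t$.

Now $W_{t+1,j}/W_{t,j}=1+h_{t,j}/(\lambda T)$, and $s\le2\log(1+s)$ on $[0,1]$. Therefore
$$\sum_th_{t,j}\le2\lambda T\log\frac{W_{T+1,j}}{W_{1,j}}\le2\lambda T\log(d+1).$$
With (6) and the choice of $\lambda$, this proves $\operatorname{Cal}(T)\le C\sqrt T\log^2d$.

*All horizons.* The same bound holds for every prefix of the $T$ rounds, since the prefix can be continued with zero gradients. Restart the learner on blocks of lengths $1,2,4,\dots$. Calibration error is subadditive over blocks, so $\operatorname{Cal}(t)\le C\sqrt t\log^2d$ for every $t$. ∎
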